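# The Worst-Case Price of Causality for Curtailable Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** An operator buys $N$ resources in a forward market to cover an uncertain demand over $T$ periods. The price of causality is the factor by which the optimal procurement cost rises when the demand must be allocated as it is revealed. This paper determines its worst-case growth exponent for convex resources that are *curtailable*, meaning that the output in any period can be reduced toward zero without losing feasibility. For every fixed $N\ge2$, the worst case over such resources, all demand sets and all prices is
$$T^{\frac{N-1}{2N-1}+o(1)}.$$
The exponent is thus $1/3$ for two resources, $2/5$ for three and $3/7$ for four. The upper bound rests on a multilinear martingale inequality, and the lower bound on a hierarchical code. The same exponent governs any number of curtailable resources when at most $N$ are available in each period. We also obtain the exponent under a perfect forecast of any length. The model excludes rechargeable storage and binding ramp limits.

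## I. Introduction

Capacity is often bought long before it is used. A grid operator contracts for reserves a day ahead, and a cloud customer reserves machines before the workload is known. Each contract allows a certain set of output sequences. During delivery, the buyer divides each new sample of demand among the contracts. A division that looks harmless now may exhaust the one contract that is needed later.

Li, Shetty, Poolla and Varaiya [1] measured the resulting premium by the *price of causality* (PoC). They modeled resources as general convex polytopes. They showed that the premium vanishes if the resources have no constraints across time, or if they all have the same shape, and concluded that it is driven by *dynamics* and *diversity*. The largest value in their simulations is $1.33$, and they listed lower bounds as future work.

How large can the price of causality be? How does it depend on the horizon, which limits the dynamics, and on the number of resources, which limits the diversity? Some assumption is needed, since for arbitrary polytopes the ratio is unbounded with two resources and two periods. We answer both questions for curtailable convex resources, with no other restriction on their shape or on the number of constraints that describe them.

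### A. Our Contribution

Let $\theta_N=(N-1)/(2N-1)$. For curtailable convex resources, we prove the following.

- The price of causality is $O(N\,T^{\theta_N}\ln^3T)$ for every demand set and all prices. One causal policy covers the entire Minkowski sum of the resources once each is scaled by this factor. The proof gives existence of the policy, not an efficient algorithm.
- For every fixed $N\ge2$ there are polytopes with price of causality $T^{\theta_N-o(1)}$. The exponent is therefore exact, and each additional resource strictly increases it.
- For fixed $N$ and a perfect forecast of the next $L$ periods, the worst case is $\min\{T^{\theta_N},T/(L+1)\}$, up to a factor $T^{o(1)}$.
- The exponent remains $\theta_N$ for any number of resources, provided that at most $N$ of them are available in each period.

### B. Related Work

The closest work is [1]. It bounds the causal cost of a given instance by a linear program over affine policies, and computes it exactly for a class of battery problems. It does not study worst-case growth. Causality is known to be free for some special resources, including rate-constrained energy services [2] and storage fleets that only discharge [3].

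A second line of work is online load balancing. A nonnegative curtailable resource can be viewed as a machine whose load is measured by a monotone norm. Exponential potentials give ratios logarithmic in the number of linear constraints [4], [5], but this number can be exponential in $T$. Kesselheim, Molinaro and Singla obtain ratios polylogarithmic in the dimension for symmetric norms [6], [7], and with Patton they treat machines that each have their own symmetric norm [8]. Guarantees for general monotone norms in terms of the dimension alone are raised as a research direction in [7]. Our problem is of this kind, with the norms known in advance. A threshold argument, like those used for affine policies in robust optimization [9], gives $O(\sqrt T)$. We know of no earlier upper bound with a smaller exponent for general curtailable sets, even when $N=2$.

Our proofs borrow several ideas. Passing to a random input by minimax and then analyzing posterior martingales is the approach of [10]. Lemma 1 extends Yannakakis's halving argument for separating cliques from stable sets [11] to hereditary set families. Recursive constructions give polynomial lower bounds for online problems on a known graph [12] and for conditional expectations in Banach lattices [13]. Our construction is also recursive, and it encodes histories in the spirit of tree codes [14]. The new ingredients are the product inequality of Proposition 2 and a construction that matches it for every $N$.

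Section II formulates the problem. Sections III and IV give the upper and lower bounds. Section V treats forecasts and two special cases, and Section VI concludes. All proofs are in the Appendix.

### C. Notation

We write $[n]=\{1,\dots,n\}$ and use $\oplus$ for the Minkowski sum. Coordinates are superscripts, so $e=(e^1,\dots,e^T)$. The positive and negative parts of $e$ are $e_+$ and $e_-$. The indicator vector of a set $A$ is $\mathbf 1_A$. A set $S\subseteq\mathbb R^T_+$ is *down-closed* if $0\le s'\le s\in S$ implies $s'\in S$. A nonempty family of sets is *hereditary* if it is closed under taking subsets.

## II. Optimal Resource Procurement

### A. Problem Setup

We use the model of [1]. One unit of resource $i\in[N]$ costs $\pi_i>0$ and can produce any sequence in a compact convex set $S_i\subset\mathbb R^T$ that contains $0$. The demand $e$ lies in a known compact set $E\subset\mathbb R^T$. The oracle cost is
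$$J^*=\inf\Big\{\sum_i\alpha_i\pi_i:\ \alpha\ge0,\ E\subseteq\alpha_1S_1\oplus\cdots\oplus\alpha_NS_N\Big\}.$$
We consider instances with $0<J^*<\infty$.

**Definition 1.** A *policy* on $E$ is a collection of maps $\phi_i:E\to\mathbb R^T$ with $\sum_i\phi_i(e)=e$. It is *causal* if each $\phi_i^t(e)$ depends only on $e^1,\dots,e^t$.

The causal cost $J^{**}$ is the infimum of $\sum_i\alpha_i\pi_i$ over those $\alpha\ge0$ for which some causal policy has $\phi_i(e)\in\alpha_iS_i$ for all $i$ and all $e\in E$. The price of causality is $\mathrm{PoC}=J^{**}/J^*$.

### B. Curtailable Resources

Convexity alone gives no bound in terms of $N$ and $T$.

**Proposition 1.** *For $N=T=2$, the price of causality is unbounded over instances in which all sets are polytopes and $0\in\operatorname{int}S_i$.*

In that example, using a resource now obliges it to produce later. The following assumption rules out such obligations.

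**Assumption 1.** Each $S_i$ is *curtailable*: if $s\in S_i$ and $\lambda\in[0,1]^T$, then $(\lambda^1s^1,\dots,\lambda^Ts^T)\in S_i$.

Every bounded set $\{s\ge0:As\le c\}$ with $A\ge0$ and $c\ge0$ is curtailable. Examples include fast generators with fuel or emission budgets, storage that only discharges, interruptible loads with energy limits over arbitrary groups of hours, and machine pools with usage quotas. Outputs of both signs are allowed. Rechargeable batteries, ramp-limited generators and workloads that must be completed generally violate the assumption.

## III. An Upper Bound on the Price of Causality

### A. A Uniform Guarantee

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $N,T\ge2$, let Assumption 1 hold, and set*
$$\Gamma=C_0\,N\,(\ln T)^3\,T^{\theta_N},\qquad \theta_N=\frac{N-1}{2N-1}.$$
*Then there is a causal policy on $S_1\oplus\cdots\oplus S_N$ with $\phi_i(e)\in\Gamma S_i$ for all $i$ and $e$. Consequently, $\mathrm{PoC}\le\Gamma$ for every demand set and all prices.*

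The policy compares the demand with a fixed reference profile. Periods in which the demand is at most $\tau$ times the reference are served proportionally, at the cost of scaling the resources by $\tau$. At most $K=T/\tau$ periods remain. Serving each of them separately costs a further $K$, which leads to the elementary bound $O(\sqrt T)$.

The main step is to serve these periods at a cost of $K^{1-1/N}$, up to logarithms. Solving $\tau=(T/\tau)^{1-1/N}$ then gives $\tau=T^{\theta_N}$.

### B. Why the Number of Resources Matters

After discretization, the demand is a set $B\subseteq[n]$ of *items*, inspected in the order $1,\dots,n$. Resource $i$ is a hereditary family $\mathcal I_i$ of subsets of $[n]$.

**Definition 2.** A set $B$ is *coverable* by $\mathcal I_1,\dots,\mathcal I_N$ if $B=A_1\cup\cdots\cup A_N$ with $A_i\in\mathcal I_i$. A set $W$ is *$d$-thin* for $\mathcal I_i$ if $|W\cap A|\le d$ for all $A\in\mathcal I_i$.

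A thin set is a bottleneck, since the resource can serve at most $d$ of its items. An arriving item is hard to allocate if, for every resource, it may turn out to lie in that resource's bottleneck. The next result limits how often this happens. Put
$$\kappa=2+(1+\log_2n)\ln(n+1).$$

**Proposition 2.** *Let $\mathcal F_1\subseteq\cdots\subseteq\mathcal F_n$ be a filtration on a finite probability space. Let $B$ be a random set that is always coverable by $\mathcal I_1,\dots,\mathcal I_N$, with $\{a\in B\}\in\mathcal F_a$ for all $a$. For each $i$, let $W_i$ be a random set that is always $d_i$-thin for $\mathcal I_i$, where $d_i$ is a positive integer. Then*
$$\mathbb E\sum_{a\in B}\ \prod_{i=1}^N\mathbb P(a\in W_i\mid\mathcal F_a)\ \le\ \prod_{i=1}^N(\kappa d_i).\tag{1}$$

**Remark 1.** The sets $W_i$ may depend on the entire future, and the number of possible bottlenecks does not enter (1). Hölder's inequality turns the $N$-fold product into the factor $K^{1-1/N}$.

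## IV. A Matching Lower Bound

**Theorem 2.** *For every $N\ge2$ there is a constant $c_N$ such that, for every $T\ge3$, some instance with $N$ curtailable resources and unit prices has*
$$\mathrm{PoC}\ \ge\ T^{\theta_N}\exp\big(-c_N\sqrt{\ln T\,\ln\ln T}\big).$$
*In this instance $E$ and all $S_i$ are polytopes and $0\in\operatorname{int}S_i$, as assumed in [1].*

Theorems 1 and 2 together show that, for fixed $N$, the worst case under Assumption 1 is $T^{\theta_N+o(1)}$.

The construction has $v^N$ unit calls, grouped into $N-1$ nested levels of blocks. Each block bans one resource, and the ban can be learned only after the block has ended. A call is subject to $N-1$ bans, so an oracle always finds a resource that is not banned. A causal operator must give a constant fraction of the demand, in expectation, to a resource that is banned at every level. Each call is placed in one of $v^{N-1}$ time slots, and the slot encodes earlier bans. The code ensures that one unit of a resource can serve only $v^{1+o(1)}$ of the calls on which it is banned at every level. The ratio is thus about $v^{N-1}$ over a horizon of $v^{2N-1}$.

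**Remark 2.** These polytopes have very large descriptions. Theorem 2 shows what convexity and curtailability alone can guarantee. It does not contradict the small ratios found for the simple devices in [1].

## V. Forecasts and Special Cases

### A. Perfect Forecasts

A policy has *look-ahead $L$* if $\phi_i^t(e)$ depends only on $e^1,\dots,e^{\min(t+L,T)}$. Let $\mathrm{PoC}_L$ be the ratio obtained when such policies are allowed.

**Theorem 3.** *Let $N\ge2$, $T\ge3$ and $0\le L<T$, and put $G=\min\{T^{\theta_N},T/(L+1)\}$. Over instances with $N$ curtailable resources and horizon $T$,*
$$G\exp\big(-c_N\sqrt{\ln T\,\ln\ln T}\big)\ \le\ \sup\mathrm{PoC}_L\ \le\ C_0N(\ln T)^3\,G.$$

In particular, a perfect forecast of up to $T^{N/(2N-1)}$ periods does not lower the worst-case exponent.

### B. Few Resources per Period

Call resource $i$ *available* in period $t$ if $s^t\ne0$ for some $s\in S_i$. A market may list many contracts while only a few apply to any given hour. The exponent depends only on the latter number.

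**Proposition 3.** *Let $N,T\ge2$. Consider any finite number of curtailable resources, at most $N$ of which are available in each period. Then $\mathrm{PoC}\le\lceil\exp(N)\ln T\rceil\,\Gamma$, with $\Gamma$ as in Theorem 1.*

For fixed $N$, Theorem 2 shows that the exponent is again exact.

### C. Uncoupled Demand

It is shown in [1] that batteries can have $\mathrm{PoC}>1$ when $E$ is a box. For curtailable resources, a large premium requires coupling across time in the demand as well as in the resources.

**Proposition 4.** *Under Assumption 1, if $E$ is a product of intervals, then $\mathrm{PoC}\le2$. If also $E\subseteq\mathbb R^T_+$, then $\mathrm{PoC}=1$.*

## VI. Conclusion

For a fixed number $N\ge2$ of curtailable convex resources, the worst-case price of causality is $T^{(N-1)/(2N-1)+o(1)}$. For this class, the two causes identified in [1] have distinct roles: the horizon is the base, and the number of simultaneously available resources sets the exponent. Open problems include removing the subpolynomial gap between the bounds, computing the policy efficiently, and finding the worst case for resources described by small linear programs with auxiliary variables.

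## Appendix

### A: Proof of Proposition 1

Take unit prices, $\varepsilon>0$, $E=\operatorname{conv}\{(1,1),(1,-1)\}$, and
$$S_1=\{s:|s^1+s^2|\le2,\ |s^1-s^2|\le2\varepsilon\},\qquad S_2=\{s:|s^1-s^2|\le2,\ |s^1+s^2|\le2\varepsilon\}.$$
Since $(1,1)\in S_1$ and $(1,-1)\in S_2$, we have $J^*\le2$.

A causal policy makes the same first allocation $(x,1-x)$ for both vertices of $E$. Feasibility gives $|e^2-(2x-1)|\le2\varepsilon(\alpha_1+\alpha_2)$ for both $e^2=1$ and $e^2=-1$. Hence $\alpha_1+\alpha_2\ge1/(2\varepsilon)$, and $\mathrm{PoC}\ge1/(4\varepsilon)$. ∎

### B: Proof of Proposition 2

We first show that a small family of sets separates all thin sets from all feasible sets.

**Lemma 1.** *Let $\mathcal I$ be a hereditary family on $[n]$ and let $d$ be a positive integer. There is a family $\mathcal C$ of subsets of $[n]$, with $\ln|\mathcal C|\le(\kappa-2)d$, such that for every $d$-thin $W$ and every $A\in\mathcal I$, some $C\in\mathcal C$ satisfies $W\setminus A\subseteq C$ and $C\cap A=\emptyset$.*

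*Proof.* Let $\mathcal W$ be the family of $d$-thin sets. It is hereditary, and no set of size $d+1$ belongs to both $\mathcal W$ and $\mathcal I$.

*Halving.* Fix a nonempty $U\subseteq[n]$ and $\mathcal H\in\{\mathcal W,\mathcal I\}$. We define which sets $F\subseteq U$ with $|F|\le d+1$ are *rich* for $\mathcal H$, by downward recursion on $|F|$. If $|F|=d+1$, then $F$ is rich when $F\in\mathcal H$. If $|F|\le d$, put
$$U_F=\{a\in U\setminus F:\ F\cup\{a\}\text{ is rich}\},$$
and call $F$ rich when $|U_F|>|U|/2$.

Suppose that $\emptyset$ were rich for both families. Any two subsets of $U$ with more than $|U|/2$ elements intersect. We could therefore add one element at a time while staying rich for both, and reach a set of size $d+1$ in $\mathcal W\cap\mathcal I$. This is impossible. Fix one of the two families for which $\emptyset$ is not rich, and call it $\mathcal H_U$. From now on, richness in $U$ refers to $\mathcal H_U$.

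Given $H\in\mathcal H_U$, choose a maximal non-rich $F\subseteq H\cap U$ among sets of size at most $d+1$. Every $(d+1)$-subset of $H\cap U$ is rich by heredity, so $|F|\le d$. Maximality gives
$$F\subseteq H,\qquad H\cap U\subseteq F\cup U_F,\qquad |U_F|\le|U|/2.\tag{2}$$

*Recursion.* Set $\mathcal C(\emptyset)=\{\emptyset\}$. For $U\neq\emptyset$, let $\mathcal C(U)$ consist of the sets $Z_F\cup C'$, where $F\subseteq U$ is non-rich, $|F|\le d$, $C'\in\mathcal C(U_F)$, and
$$Z_F=\begin{cases}F&\text{if }\mathcal H_U=\mathcal W,\\ U\setminus(F\cup U_F)&\text{otherwise.}\end{cases}$$
We claim that for disjoint $W\in\mathcal W$ and $A\in\mathcal I$, some $C\in\mathcal C(U)$ satisfies $W\cap U\subseteq C\subseteq U\setminus A$. Apply (2) with $H=W$ in the first case and with $H=A$ in the second. In both cases $Z_F$ is disjoint from $A$ and contains $(W\cap U)\setminus U_F$. The claim follows by induction on $|U|$.

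Take $\mathcal C=\mathcal C([n])$ and apply the claim to $W\setminus A$ and $A$. The recursion has depth at most $1+\log_2n$, and each step has at most $(n+1)^d$ choices of $F$. This gives the bound on $|\mathcal C|$. ∎

We now prove (1) by induction on $N$, for all finite filtered probability spaces at once. When $N=0$, only the empty set is coverable, so the left side is zero.

Let $N\ge1$, and put
$$g_a=\prod_{i<N}\mathbb P(a\in W_i\mid\mathcal F_a)\in[0,1],\qquad M=\prod_{i<N}(\kappa d_i)\ge1.$$

*Step 1: removing one resource.* For each outcome, fix a cover $B=A_1\cup\cdots\cup A_N$. Let $\mathcal C$ be the family given by Lemma 1 for $\mathcal I_N$ and $d_N$. For each outcome, choose $X\in\mathcal C$ with $W_N\setminus A_N\subseteq X$ and $X\cap A_N=\emptyset$. Then $B\cap X$ is coverable by the first $N-1$ families.

For a fixed $C\in\mathcal C$, define
$$B_C=\{a\in B\cap C:\ B\cap C\cap[a]\text{ is coverable by }\mathcal I_1,\dots,\mathcal I_{N-1}\}.$$
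By heredity, $B_C$ is an initial segment of $B\cap C$ and is always coverable by these $N-1$ families. Moreover $\{a\in B_C\}\in\mathcal F_a$, and $B_C=B\cap C$ on the event $X=C$. Writing $p_a(C)=\mathbb P(X=C\mid\mathcal F_a)$, we obtain
$$\mathbf 1\{a\in B\}\,\mathbb P(a\in X\mid\mathcal F_a)=\sum_{C\in\mathcal C}p_a(C)\,\mathbf 1\{a\in B_C\}.$$
We have $W_N\subseteq X\cup(W_N\cap A_N)$, $|W_N\cap A_N|\le d_N$ and $g_a\le1$. The left side of (1) is therefore at most
$$d_N+\sum_{C\in\mathcal C}\mathbb E\sum_{a\in B_C}p_a(C)\,g_a.\tag{3}$$

*Step 2: the induction hypothesis.* Fix $j\in[n]$ and condition on an atom of $\mathcal F_j$ of positive probability. This leaves $g_a$ unchanged for $a\ge j$. The induction hypothesis, applied to $B_C\cap\{j,\dots,n\}$, gives
$$\mathbb E\Big[\sum_{a\in B_C,\ a\ge j}g_a\ \Big|\ \mathcal F_j\Big]\le M.\tag{4}$$

*Step 3: summing over $C$.* Let $\bar p_a=\max_{j\le a}p_j(C)$ and $\bar p_0=0$. The increments $\bar p_j-\bar p_{j-1}$ are nonnegative and $\mathcal F_j$-measurable, and their sum over $j\le a$ is at least $p_a(C)$. By (4),
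$$\mathbb E\sum_{a\in B_C}p_a(C)g_a\le\sum_{j=1}^n\mathbb E\Big[(\bar p_j-\bar p_{j-1})\sum_{a\in B_C,\ a\ge j}g_a\Big]\le M\,\mathbb E\bar p_n.$$
The process $p_a(C)$ is a martingale in $[0,1]$ with mean $q_C=\mathbb P(X=C)$. Doob's maximal inequality gives
$$\mathbb E\bar p_n\le\int_0^1\min\{1,q_C/x\}\,dx=q_C+q_C\ln(1/q_C).$$
The sum of the right side over $C$ is one plus the entropy of $X$, which is at most $1+\ln|\mathcal C|$. Hence (3) is at most
$$d_N+M\big(1+(\kappa-2)d_N\big)\le M\kappa d_N.$$
This proves (1). ∎

### C: Proof of Theorem 1

We begin with the discrete problem. Let $P_i=\operatorname{conv}\{\mathbf 1_A:A\in\mathcal I_i\}$.

**Lemma 2.** *Let $n\ge2$ and $K\ge1$, and let $\mathcal B$ be the family of coverable subsets of $[n]$ with at most $K$ items. There are maps $y_i:\mathcal B\to\mathbb R^n_+$ such that $\sum_iy_i(B)=\mathbf 1_B$, each $y_i^a(B)$ depends only on $B\cap[a]$, and*
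$$y_i(B)\in\Lambda P_i,\qquad\Lambda=1+\kappa\lceil\log_2n\rceil K^{1-1/N}.$$

*Proof.* Call item $a$ *eligible* for $i$ if $\{a\}\in\mathcal I_i$. Let $Y$ be the set of rules $(y_i)$ that satisfy the first two requirements and use only eligible pairs. It is a nonempty polytope.

Let $P_i^*$ be the polytope of vectors $w\in[0,1]^n$ that equal $1$ on the items not eligible for $i$ and satisfy $\sum_{a\in A}w^a\le1$ for all $A\in\mathcal I_i$. Suppose $y\ge0$ is supported on items eligible for $i$. Then
$$y\in\Lambda P_i\quad\text{if}\quad\langle w,y\rangle\le\Lambda\ \text{ for all }w\in P_i^*.\tag{5}$$
Indeed, if $y/\Lambda\notin P_i$, separation gives $w$ with $\langle w,y\rangle>\Lambda$ and $\langle w,\cdot\rangle\le1$ on $P_i$. By heredity we may replace $w$ by $w_+$. Its eligible coordinates are then at most $1$, and the other coordinates can be set to $1$.

Consider the game in which the operator chooses a rule in $Y$, and an adversary chooses $B\in\mathcal B$ and a vertex $w_i$ of each $P_i^*$. The operator pays $\sum_i\langle w_i,y_i(B)\rangle$, a sum of nonnegative terms. By (5) and the minimax theorem, it suffices to find, for each distribution of $(B,w_1,\dots,w_N)$, a rule with expected payment at most $\Lambda$.

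Fix such a distribution, and let $\mathcal F_a$ be generated by $B\cap[a]$. Assign each $a\in B$ to an eligible resource that minimizes $\mathbb E[w_i^a\mid\mathcal F_a]$. On histories of probability zero, use any eligible resource. Ineligible resources have the largest possible value, namely $1$. The expected payment is therefore
$$\mathbb E\sum_{a\in B}\ \min_{i\in[N]}\mathbb E[w_i^a\mid\mathcal F_a].\tag{6}$$

Let $m=\lceil\log_2n\rceil$. For $j\in[m]$, the set $W_{ij}=\{a:w_i^a>2^{-j}\}$ is $2^j$-thin for $\mathcal I_i$, and
$$w_i^a\le2^{-m}+\sum_{j=1}^m2^{-j}\,\mathbf 1\{a\in W_{ij}\}.$$
Put $u_i^a=\sum_j2^{-j}\,\mathbb P(a\in W_{ij}\mid\mathcal F_a)$. Expanding the product and applying Proposition 2 to each of the $m^N$ terms gives
$$\mathbb E\sum_{a\in B}\prod_{i=1}^Nu_i^a\le(m\kappa)^N.$$
The minimum in (6) is at most $1/n+(\prod_iu_i^a)^{1/N}$. By Hölder's inequality, (6) is at most
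$$1+(\mathbb E|B|)^{1-1/N}\Big(\mathbb E\sum_{a\in B}\prod_iu_i^a\Big)^{1/N}\le\Lambda.\qquad∎$$

We now prove the theorem. In Steps 1–3, assume that $S_i\subseteq\mathbb R^T_+$ for all $i$. Then each $S_i$ is down-closed, and so is $S=S_1\oplus\cdots\oplus S_N$.

*Step 1: a reference profile.* In periods where every element of $S$ vanishes, allocate zero. Let $z\in S$ maximize $\sum_t\ln z^t$, where the sum runs over the other periods. The first-order condition at $z$ gives
$$\sum_te^t/z^t\le T\qquad\text{for all }e\in S.\tag{7}$$
Write $z=\sum_iz_i$ with $z_i\in S_i$, and let $\tau=T^{\theta_N}$. Call period $t$ *light* if $e^t\le\tau z^t$, and *heavy* otherwise.

In a light period, allocate $e^tz_i^t/z^t$ to resource $i$. These allocations form a vector dominated by $\tau z_i$, which therefore lies in $\tau S_i$. By (7), at most $K=T/\tau$ periods are heavy.

*Step 2: discretization.* Let $m_0=\lceil\log_2T\rceil$. The items are the $n=Tm_0$ pairs $(t,j)\in[T]\times[m_0]$, in lexicographic order. A heavy period satisfies $z^t<e^t\le Tz^t$, so it has a unique $j\in[m_0]$ with
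$$2^{j-1}z^t<e^t\le2^jz^t.$$
Let $B(e)$ be the set of these pairs. Define a linear map $\Psi:\mathbb R^n\to\mathbb R^T$ and hereditary families $\mathcal I_i$ by
$$(\Psi y)^t=\sum_j2^jz^t\,y^{(t,j)},\qquad\mathcal I_i=\{A:\ \Psi\mathbf 1_A\in2NS_i\}.$$
The set $B(e)$ is coverable. To see this, write $e=\sum_is_i$ with $s_i\in S_i$, and place each $(t,j)\in B(e)$ in a set $A_i$ for which $s_i^t\ge e^t/N$. Then $\Psi\mathbf 1_{A_i}\le2Ns_i$, so $A_i\in\mathcal I_i$.

*Step 3: heavy periods.* Take the maps $y_i$ from Lemma 2. In a heavy period with item $(t,j)$, allocate $e^t\,y_i^{(t,j)}(B(e))$ to resource $i$. These amounts sum to $e^t$ and depend only on $e^1,\dots,e^t$. For resource $i$, they form a vector dominated by $\Psi y_i(B(e))\in2N\Lambda S_i$.

The total allocation to resource $i$ thus lies in $(\tau+2N\Lambda)S_i$. Since $K^{1-1/N}=T^{\theta_N}$ and $2\le n\le T^2$,
$$\tau+2N\Lambda\le\tfrac12C_0N(\ln T)^3T^{\theta_N}$$
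for a large enough absolute constant $C_0$.

*Step 4: signed outputs.* In general, let $S_i^+=S_i\cap\mathbb R^T_+$ and $S_i^-=(-S_i)\cap\mathbb R^T_+$. These sets are compact, convex and down-closed. If $e=\sum_is_i$ with $s_i\in S_i$, then $(s_i)_+\in S_i^+$ by Assumption 1, and $e_+\le\sum_i(s_i)_+$. Hence $e_+\in\bigoplus_iS_i^+$, and likewise $e_-\in\bigoplus_iS_i^-$. Apply Steps 1–3 to each part and subtract the two allocations. The result is causal and lies in $\Gamma S_i$.

Finally, if $E\subseteq\bigoplus_i\alpha_iS_i$, apply this construction to the sets $\alpha_iS_i$. The purchase $\Gamma\alpha$ is then causally sufficient, so $J^{**}\le\Gamma J^*$. ∎

### D: Proof of Theorems 2 and 3

*Upper bound in Theorem 3.* Suppose $E\subseteq\bigoplus_i\alpha_iS_i$. Cut the horizon into $\lceil T/(L+1)\rceil$ windows of at most $L+1$ periods. The demand in a window is known in its first period. By Assumption 1, this demand, extended by zero, is a sum of vectors in the sets $\alpha_iS_i$ that vanish outside the window. Use such a decomposition in each window. This gives $\mathrm{PoC}_L\le\lceil T/(L+1)\rceil$. Together with Theorem 1, it proves the upper bound, after enlarging $C_0$ if necessary.

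It remains to prove the lower bound in Theorem 3, using polytopes of the form stated in Theorem 2. Theorem 2 is then the case $L=0$.

*Step 1: blocks and bans.* Let $r$ be a positive integer and let $b\ge N$ be a power of two. Put
$$k=N-1,\quad v=b^r,\quad K=v^N,\quad D=kr,\quad p=2Nr+2,\quad\Delta=kp.$$
Take a complete ordered $b$-ary tree of depth $Nr$. It has $K$ leaves and fewer than $K$ internal nodes. Identify the children of each internal node with the field $\mathbb F_b$.

For $0\le\ell\le k$, a *level-$\ell$ block* is the subtree rooted at a node of depth $\ell r$. A block of level $\ell<k$ has $v$ *sub-blocks* of level $\ell+1$. Blocks of level $k$ are called *rounds*. There are $v^k$ rounds, each with $v$ leaves. For a node $u$ of depth at least $\ell r$, let $Q_\ell(u)$ be the level-$\ell$ block containing it. Internal nodes of depth at least $r$ are *coding nodes*. Each leaf has exactly $D$ coding nodes above it.

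A *scenario* $\omega$ assigns a *ban* $\omega(Q)\in[N]$ to every block $Q$ of level $1,\dots,k$. The *record* $h_\omega(Q)$ is the string of bans of the sub-blocks that precede $Q$ in its parent block.

*Step 2: hashing the records.* Let $H$ assign a vector $H(u,h)\in\mathbb F_b^{\,p}$ to each coding node $u$ and each string $h$ over $[N]$ of length less than $v$. Given scenarios $\omega,\omega'$, call a coding node $u$ a *level-$\ell$ collision* if it lies in a level-$\ell$ block $Q$ with
$$h_\omega(Q)\ne h_{\omega'}(Q)\qquad\text{and}\qquad H(u,h_\omega(Q))=H(u,h_{\omega'}(Q)).$$

**Lemma 3.** *There is an $H$ such that, for all $\omega,\omega'$ and all $\ell\in[k]$, every level-$(\ell-1)$ block contains fewer than $v$ level-$\ell$ collisions.*

*Proof.* Choose all values of $H$ independently and uniformly. Fix a level-$(\ell-1)$ block. Its level-$\ell$ collisions depend on the scenarios only through the bans of its $v$ sub-blocks, for which there are $N^{2v}$ choices. For each choice, different nodes collide independently, each with probability at most $b^{-p}=K^{-2}b^{-2}$. The probability of at least $v$ collisions is thus at most $(Kb^{-p})^v$. There are fewer than $K$ blocks, so the total failure probability is at most
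$$KN^{2v}(Kb^{-p})^v\le K^{1-v}<1.\qquad∎$$

Fix such an $H$.

*Step 3: the demand signals.* For a coding node $u$, concatenate the vectors $H(u,h_\omega(Q_\ell(u)))$ over all $\ell\ge1$ with $\ell r\le\operatorname{depth}(u)$. The result has at most $\Delta$ entries. Read it as the coefficient list of a polynomial $f_{\omega,u}$ over $\mathbb F_b$ of degree less than $\Delta$.

For a leaf $x$ below $u$, let $x_u\in\mathbb F_b$ be the child of $u$ on the path to $x$. The *slot* of $x$ is
$$\sigma_\omega(x)=\big(f_{\omega,u}(x_u)\big)_u\in\mathbb F_b^D,$$
where $u$ runs over the coding nodes above $x$.

Create one period for each pair $(x,\sigma)$ of a leaf and an element of $\mathbb F_b^D$. Order the periods first by $x$, from left to right, and then by a fixed order on $\mathbb F_b^D$. Insert $L$ idle periods after each round. This uses
$$v^{2N-1}+Lv^{N-1}\tag{8}$$
periods, and further idle periods may be appended.

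The signal $e_\omega$ equals $1$ in the *active* periods $(x,\sigma_\omega(x))$ and $0$ elsewhere. Define two sets of active periods:

- $A_i(\omega)$ contains those for which none of $Q_1(x),\dots,Q_k(x)$ bans $i$;
- $W_i(\omega)$ contains those for which all of $Q_1(x),\dots,Q_k(x)$ ban $i$.

**Lemma 4.** *For all $i,\omega,\omega'$, we have $|W_i(\omega)\cap A_i(\omega')|\le d$, where $d=2Nvb\Delta^D$.*

*Proof.* Let $X$ be the set of leaves whose periods lie in the intersection. Every $x\in X$ satisfies
$$\sigma_\omega(x)=\sigma_{\omega'}(x),\qquad\omega(Q_\ell(x))\ne\omega'(Q_\ell(x))\quad\text{for all }\ell\in[k].\tag{9}$$
Call a block *pivotal* if its two records agree and its two bans differ. A block has at most one pivotal sub-block, namely the first at which the bans differ. Starting from the whole tree $R_0$ and passing to the pivotal sub-block for as long as one exists, we obtain a single chain $R_0\supset R_1\supset\cdots$.

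If all of $Q_1(x),\dots,Q_k(x)$ are pivotal, then $x$ lies in the round $R_k$. This accounts for at most $v$ leaves. For any other $x\in X$, let $\ell$ be the first level at which $Q_\ell(x)$ is not pivotal. Then $Q_\ell(x)$ is a sub-block of $R_{\ell-1}$, and by (9) its two records differ.

Fix $\ell$. For a leaf $x$ with this value of $\ell$, consider the path from the root of $Q_\ell(x)$ to $x$. If the path has no level-$\ell$ collision, let the *anchor* of $x$ be the root of $Q_\ell(x)$. Otherwise, let it be the node that follows the last such collision on the path. By Lemma 3, there are at most $v+vb$ anchors.

At each internal node $u$ on the path from the anchor to $x$, the level-$\ell$ hash values differ. So $f_{\omega,u}-f_{\omega',u}$ is a nonzero polynomial of degree less than $\Delta$. By (9), $x_u$ is one of its roots. The path therefore has at most $\Delta$ choices at each of at most $D$ steps, and each anchor accounts for at most $\Delta^D$ leaves. Summing over $\ell$,
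$$|X|\le v+k(v+vb)\Delta^D\le d.\qquad∎$$

*Step 4: the instance and its oracle cost.* Let $S_i$ be the convex hull of all $\{0,\pm1\}$-vectors whose support is a single period or a subset of some $A_i(\omega)$. It is a curtailable polytope with $0$ in its interior. By Lemma 4,
$$\sum_{t\in W_i(\omega)}s^t\le d\qquad\text{for all }s\in S_i\text{ and all }\omega.\tag{10}$$
Let $E$ be the convex hull of the signals $e_\omega$, and let all prices be $1$.

Each leaf is subject to $k<N$ bans, so every active period lies in some $A_i(\omega)$. Assigning it to one such $i$ shows that $e_\omega\in\bigoplus_iS_i$. Hence $0<J^*\le N$.

*Step 5: the causal cost.* Suppose that a policy with look-ahead $L$ is feasible for the purchase $\alpha$. Draw all bans independently and uniformly from $[N]$. Let $\xi_i(x)$ be the amount that the policy allocates to resource $i$ in period $(x,\sigma_\omega(x))$. Then $\sum_i\xi_i(x)=1$.

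Because of the idle periods, $\xi_i(x)$ is determined by the slots of the leaves in the round of $x$ and in earlier rounds. These slots depend only on the bans of blocks that end before the round of $x$ begins. Thus $\xi_i(x)$ is independent of the bans of $Q_1(x),\dots,Q_k(x)$, which all equal $i$ with probability $N^{-k}$. By (10),
$$\alpha_id\ \ge\ \mathbb E\sum_{t\in W_i(\omega)}\phi_i^t(e_\omega)=N^{-k}\,\mathbb E\sum_x\xi_i(x).$$
This holds whatever the signs of the allocations. Summing over $i$ gives $\sum_i\alpha_i\ge K/(N^kd)$. Therefore
$$\mathrm{PoC}_L\ \ge\ \frac{v^{N-1}}{2N^{N+1}\,b\,\Delta^D}.\tag{11}$$

*Step 6: choice of parameters.* Set
$$V=(G/2)^{1/(N-1)},\qquad r=\Big\lceil\sqrt{\ln T/\ln\ln T}\,\Big\rceil.$$
If $V^{1/r}<2N$, then $\ln G=O_N(r)$. For large enough $c_N$ the claimed lower bound is then at most $1$, and it holds when all sets are the cube $[-1,1]^T$.

Otherwise, let $b$ be the largest power of two not exceeding $V^{1/r}$. Then $b\ge N$ and $2^{-r}V\le v\le V$. By the definition of $G$, each term in (8) is at most $T/2$, so the construction fits in the horizon. Moreover,
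$$v^{N-1}\ge2^{-r(N-1)-1}G,\qquad\ln b\le\frac{\ln T}{r},\qquad D\ln\Delta=O_N\big(r\ln(2r)\big).$$
Substituting these estimates in (11) gives
$$\mathrm{PoC}_L\ge G\exp\big(-c_N\sqrt{\ln T\,\ln\ln T}\big).\qquad∎$$

### E: Proof of Proposition 3

Suppose $E\subseteq\bigoplus_i\alpha_iS_i$. Color the resources independently and uniformly with $N$ colors. In a given period, the available resources receive distinct colors with probability at least $N!/N^N\ge\exp(-N)$. By a union bound, there are $\lceil\exp(N)\ln T\rceil$ colorings such that each period has this property for at least one of them. Assign each period to one such coloring.

Fix a coloring. Set the demand and all resource outputs to zero outside its periods, as Assumption 1 permits. Replace the restricted sets $\alpha_iS_i$ of each color by their Minkowski sum, and apply Theorem 1 to these $N$ curtailable sets.

Resources of the same color now operate in disjoint sets of periods. The allocation to a color therefore splits, period by period, into allocations that lie in the individual sets $\Gamma\alpha_iS_i$. This splitting is causal. Adding the allocations over all colorings proves the bound. ∎

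### F: Proof of Proposition 4

Suppose $E\subseteq\bigoplus_i\alpha_iS_i$, and let $\bar e$ be the upper corner of $E$. As in Step 4 of Appendix C, we can write $\bar e_+=\sum_iz_i$ with $z_i\in\alpha_iS_i^+$. Every $e\in E$ satisfies $e_+\le\bar e_+$. Allocate $e_+^t$ in proportion to $z_1^t,\dots,z_N^t$. This is causal, and resource $i$ receives a vector dominated by $z_i$.

If $E\subseteq\mathbb R_+^T$, this proves $\mathrm{PoC}=1$. Otherwise, treat $e_-$ in the same way using the lower corner of $E$. The combined allocation lies in $2\alpha_iS_i$. ∎
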